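\documentclass[aps,pra,onecolumn,nofootinbib,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\caU}{\mathcal U}
\newcommand{\caO}{\mathcal O}
\newcommand{\scP}{\mathscr P}
\newcommand{\obs}{\mathrm{Obs}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rme}{\mathrm e}
\newcommand{\rmi}{\mathrm i}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Query-optimal classical shadow estimation of unitary channels\\ with and without quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In classical shadow estimation of unitary channels, one queries an unknown $d$-dimensional unitary and keeps only classical data. The data must later predict $M$ expectation values, for arbitrary input states and bounded observables of squared Frobenius norm at most $B$, within error $\epsilon$ and with failure probability at most $\delta$. We show that, with at most $s$ queries in each round of experiments, the query complexity is
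\[
\Theta\bigg(\frac{d\sqrt{BL}}{\epsilon}+\min\bigg\{\frac{dL}{\epsilon^2},\frac{d^{3/2}\sqrt L}{\epsilon}\bigg\}+\frac{dL}{s\epsilon^2}\bigg),\qquad L=\min\{\ln(M/\delta),d\}.
\]
This holds for every $s$, provided that $d$ and $1/\epsilon$ exceed absolute constants and $\rme^{-d}\le\delta\le1/3$. Our protocol uses no ancilla. Without quantum memory ($s=1$), it lowers the best known dependence on the dimension from $d^2$ to $d$, and it is optimal among all protocols whenever $\epsilon\ge\sqrt{L/d}$. For unrestricted $s$, it improves the previous bound by a factor of up to $\sqrt L$, and our lower bound settles the dependence on $B$, $M$, and $\delta$.
\end{abstract}

\maketitle

\section{Introduction}

Closed quantum systems and ideal quantum circuits evolve by unitary channels. Reconstructing an unknown unitary channel $\caU$ in dimension $d$ to diamond-norm error $\epsilon$ costs $\Theta(d^2/\epsilon)$ queries \cite{HKOT}. Often one only wants a list of linear properties
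\begin{equation}\label{eq:prop}
\Tr\big(O_l\,\caU(\rho_l)\big),\qquad l=1,\dots,M,
\end{equation}
where the states $\rho_l$ and observables $O_l$ are chosen after the experiments have ended. This task is called \emph{classical shadow estimation of unitary channels} (CSEU). It descends from classical shadows of states \cite{HKP,GPS} and of general channels \cite{KTCT,LLC}.

Li, Yi, Zhou, and Zhu \cite{LYZZ} gave a CSEU protocol that measures $s$ outputs of $\caU$ collectively. For $\|O_l\|\le1$ and $\Tr(O_l^2)\le B$, their main theorem bounds its query number by
\begin{equation}\label{eq:LYZZ}
\caO\bigg(\bigg(\frac{\max\{d,s\}}{\epsilon^2}+\frac{\max\{d^2,s^2\}\sqrt B}{s\epsilon}\bigg)\log\frac M\delta\bigg).
\end{equation}
This is linear in $d$ when $\Theta(d)$ systems are measured together, but quadratic when $s=1$. They asked three questions. Can the large space overhead be avoided? Can the dependence on $B$ be reduced? Is $d^2$ optimal without quantum memory?

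He, Li, Scully, Zhou, and Yang \cite{HLSZY} later improved the high-precision regime. Their protocol uses parallel queries and a joint measurement, and has query complexity
\begin{equation}\label{eq:He}
\caO\bigg(\min\bigg\{\frac d{\epsilon^2}+\frac{d\sqrt B}\epsilon,\frac{d^{3/2}}\epsilon\bigg\}\log\frac M\delta\bigg).
\end{equation}
They also proved the lower bound $\Omega(\min\{d\epsilon^{-2},d^{3/2}\epsilon^{-1}\})$, which matches Eq.~\eqref{eq:He} when $B$, $M$, and $\delta$ are constants.

In this work we determine the query complexity in all of these parameters, including the number $s$ of queries allowed in one round. Define
\begin{equation}\label{eq:F}
F_s(\epsilon):=\frac{d\sqrt{BL}}{\epsilon}+\min\bigg\{\frac{dL}{\epsilon^2},\frac{d^{3/2}\sqrt L}{\epsilon}\bigg\}+\frac{dL}{s\epsilon^2},\qquad L:=\min\Big\{\ln\frac M\delta,\,d\Big\}.
\end{equation}
We construct an ancilla-free protocol with $\caO(F_s(\epsilon))$ queries, and we prove that $\Omega(F_s(\epsilon))$ queries are necessary (see Table~\ref{tab}). This answers the three questions above. A single $d$-dimensional system suffices, the factor $\sqrt B$ is unavoidable, and the optimal scaling without quantum memory is $d$.

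The protocol estimates the matrix $U$ itself, up to a scalar, instead of its Choi operator. To do so it uses a crude estimate of one column of $U$ as a phase reference. This reference costs only $\caO(d)$ queries and is applied in classical postprocessing. The lower bound rests on a family of unitaries about which any protocol gains only $\caO(1)$ bits of classical information per query.

\begin{table}[b]
\caption{\label{tab}Bounds for CSEU when $L=\ln(M/\delta)\le d$. A protocol uses quantum memory if it makes more than one query in a round.}
\small
\begin{ruledtabular}
\begin{tabular}{lcl}
Result & Memory? & Number of queries\\ \hline
Ref.~\cite{LYZZ}, $s=1$ & No & $\caO(dL\epsilon^{-2}+d^2\sqrt B\,L\epsilon^{-1})$\\
Ref.~\cite{LYZZ}, $s=\Theta(d)$ & Yes & $\caO(dL\epsilon^{-2}+d\sqrt B\,L\epsilon^{-1})$\\
Ref.~\cite{HLSZY} & Yes & $\caO(\min\{dL\epsilon^{-2},d^{3/2}L\epsilon^{-1}\}+d\sqrt B\,L\epsilon^{-1})$\\
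Ref.~\cite{HLSZY} & Yes & $\Omega(\min\{d\epsilon^{-2},d^{3/2}\epsilon^{-1}\})$\\ \hline
This work, $s=1$ & No & $\Theta(dL\epsilon^{-2}+d\sqrt{BL}\,\epsilon^{-1})$\\
This work, $s=\infty$ & Yes & $\Theta(\min\{dL\epsilon^{-2},d^{3/2}\sqrt L\,\epsilon^{-1}\}+d\sqrt{BL}\,\epsilon^{-1})$\\
\end{tabular}
\end{ruledtabular}
\end{table}

Section~\ref{sec:pre} fixes the notation and the learning model. Section~\ref{sec:protocol} describes the protocol, and Sec.~\ref{sec:lower} establishes the lower bound. Section~\ref{sec:compare} compares the results and methods with earlier work. Section~\ref{sec:app} gives an application, and Sec.~\ref{sec:concl} concludes. The technical proofs are in the Appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and definitions}

The system is $\mathbb C^d$ with $d\ge2$ and basis $\ket0,\dots,\ket{d-1}$. The unknown channel is $\caU(\cdot)=U(\cdot)U^\dag$. We write $\|A\|$ for the operator norm, $\|A\|_2$ for the Frobenius norm, and $\psi$ for $\ket\psi\bra\psi$. For unitaries, $\dist(U,V):=\min_{\varphi}\|U-\rme^{\rmi\varphi}V\|$. For $1\le B\le d$, the set $\obs(B)$ consists of the Hermitian operators $O$ with $\|O\|\le1$ and $\Tr(O^2)\le B$.

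For a complex random variable $\xi$, let $\|\xi\|_{L^q}:=(\E|\xi|^q)^{1/q}$. Shannon entropy $H$, mutual information $I(\cdot\,;\cdot)$, and relative entropy $\KL$ are in nats. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Asymptotic notation hides only absolute constants, except that a tilde also hides polylogarithmic factors.

\subsection{Learning with and without quantum memory}

Let $s\in\{1,2,\dots\}\cup\{\infty\}$. An \emph{$s$-coherent} protocol proceeds in rounds. In a round, it chooses a number $q\le s$, prepares a state of the system and an arbitrary finite-dimensional ancilla, makes $q$ queries interleaved with arbitrary channels, and measures. Only classical data pass from one round to the next, and every choice may depend on these data. The query number is the largest possible total over all rounds.

Thus $s=1$ is learning without quantum memory in the sense of Ref.~\cite{LYZZ}, and $s=\infty$ is no restriction. The protocol behind Eq.~\eqref{eq:LYZZ} is $s$-coherent.

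\begin{defn}[CSEU task \cite{LYZZ}]
A learning algorithm queries $\caU$ and outputs classical data. A prediction algorithm then receives these data and the whole list of states $\rho_1,\dots,\rho_M$ and observables $O_1,\dots,O_M\in\obs(B)$. For every $\caU$ and every list, it must estimate all the numbers in Eq.~\eqref{eq:prop} with error less than $\epsilon$, with probability at least $1-\delta$.
\end{defn}

\section{Protocol for CSEU}\label{sec:protocol}

\subsection{Learning phase}

Our shadow data are two $d\times d$ matrices, each a noisy multiple of $U$.

\begin{defn}\label{def:sketch}
Let $\sigma>0$ and let $p\ge1$ be an integer. A random matrix $\hat X$ is a \emph{$(\sigma,p)$-sketch} of $U$ if there is a complex number $\alpha$ with $1/2\le|\alpha|\le1$ such that
\begin{equation}\label{eq:sketch}
\big\|\Tr[A^\dag(\hat X-\alpha U)]\big\|_{L^{2p}}\le\sigma\sqrt p\,\|A\|_2\qquad\text{for all }A\in\mathbb C^{d\times d}.
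\end{equation}
A procedure \emph{produces} such a sketch if there is a random variable $\omega$ associated with its run such that, conditioned on $\omega$, the output is a $(\sigma,p)$-sketch, except for a set of values of $\omega$ of probability at most $\rme^{-2p}$.
\end{defn}

The learner need not know $\alpha$ or $\omega$. The parameter $\sigma$ is the noise level of a single matrix entry. When $\sigma\gg d^{-1/2}$, the noise may have much larger norm than $U$.

Our first procedure makes one query per round. A \emph{snapshot} for the input $\psi$ is obtained by measuring $\caU(\psi)$ in a Haar-random basis and recording $(d+1)\phi-I$, where $\ket\phi$ is the observed basis vector. Its expectation is $\caU(\psi)$ \cite{HKP}. For $1\le j<d$ and $z\in\{\pm1,\pm\rmi\}$, let $\ket{\psi_{j,z}}:=(\ket0+z\ket j)/\sqrt2$. The procedure is as follows.
\begin{enumerate}
\item Average $m_0$ snapshots for the input $\ket0$. Let $\ket v$ be a unit eigenvector for the largest eigenvalue of this average.
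\item Let $\hat S_0$ be the average of $m$ fresh snapshots for the input $\ket0$. For each $j$ and $z$, let $\hat S_{j,z}$ be the average of $m$ snapshots for the input $\psi_{j,z}$.
\item Output the matrix $\hat X$ with columns
\begin{equation}\label{eq:X}
\hat X\ket0:=\hat S_0\ket v,\qquad \hat X\ket j:=\frac12\sum_z\bar z\,\hat S_{j,z}\ket v\quad(1\le j<d).
\end{equation}
\end{enumerate}
No experiment depends on $\ket v$, so the procedure is nonadaptive. Since $\frac12\sum_z\bar z\,\psi_{j,z}=\ket j\bra0$, we have
\begin{equation}\label{eq:mean}
\E[\hat X\mid v]=\sum_{j=0}^{d-1}U\ket j\bra0U^\dag\ket v\bra j=\alpha U,\qquad\alpha=\bra0U^\dag\ket v.
\end{equation}
The same scalar multiplies every column. An imperfect reference $\ket v$ therefore only rescales the signal, and constant overlap with $U\ket0$ is enough.

\begin{lemma}\label{lem:single}
Suppose $\sigma^2p\le1$. For suitable $m_0$ and $m$, the procedure above produces a $(\sigma,p)$-sketch with $\caO(d/\sigma^2)$ queries.
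\end{lemma}

The proof is in Appendix~\ref{app:single}. For $\sigma\le d^{-1/2}$, sequential queries reduce the cost. We use the following version of the tomography algorithm of Haah, Kothari, O'Donnell, and Tang \cite{HKOT}, with bounded rounds and exponentially small failure probability.

\begin{lemma}\label{lem:tomo}
For $0<\eta\le1$, an ancilla-free $s$-coherent protocol with $\caO\big(d^2/\eta+d^2/(s\eta^2)\big)$ queries outputs a unitary $\hat U$ such that $\dist(\hat U,U)\le\eta$ with probability at least $1-\rme^{-2d}$. It is nonadaptive if $s=1$.
\end{lemma}

Our second procedure draws independent Haar-random unitaries $R_1$ and $R_2$. It runs this tomography on $U':=R_1UR_2$ to obtain $\hat U'$, and outputs $\hat X:=R_1^\dag\hat U'R_2^\dag$. The randomization spreads the error over all directions, so that an operator-norm error $\eta$ becomes a noise level $\caO(\eta/\sqrt d)$.

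\begin{lemma}\label{lem:twirl}
Suppose $\sigma\le d^{-1/2}$ and $p\le d$. For suitable $\eta$, the second procedure produces a $(\sigma,p)$-sketch with $\caO\big(d^{3/2}/\sigma+d/(s\sigma^2)\big)$ queries.
\end{lemma}

Lemmas~\ref{lem:tomo} and \ref{lem:twirl} are proved in Appendix~\ref{app:tomo}.

\subsection{Prediction phase}

From two independent sketches $\hat X_1$ and $\hat X_2$, we predict $\Tr(O\,\caU(\rho))$ by
\begin{equation}\label{eq:est}
\hat E(O,\rho):=\operatorname{Re}\frac{\Tr(O\hat X_1\rho\hat X_2^\dag)}{d^{-1}\Tr(\hat X_1\hat X_2^\dag)},
\end{equation}
and by zero if the denominator vanishes. The unknown scalars enter the numerator and the denominator through the same product, which cancels. The next proposition is proved in Appendix~\ref{app:pred}.

\begin{prop}\label{prop:pred}
Let $\hat X_1,\hat X_2$ be independent $(\sigma,p)$-sketches of $U$ with $\sigma^2p\le1$. Suppose $O\in\obs(B)$, the state $\rho$ satisfies $\Tr(\rho^2)\le\scP$, and $\epsilon\le\sqrt{B\scP}$. If
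\begin{equation}\label{eq:cond}
4\sigma\sqrt{p\scP}+2\sigma^2\sqrt{pB\scP}\le\epsilon/60,
\end{equation}
then $|\hat E(O,\rho)-\Tr(O\,\caU(\rho))|<\epsilon$ with probability at least $1-2\rme^{-2p}$.
\end{prop}

Taking $p$ of order $\ln(M/\delta)$ controls all $M$ predictions at once. This avoids the median-of-means step, which is responsible for the overall factor $\log(M/\delta)$ in Eqs.~\eqref{eq:LYZZ} and \eqref{eq:He}.

\subsection{Rigorous performance guarantees}

\begin{theorem}\label{thm:upper}
Let $d\ge2$, $1\le B\le d$, $M\ge1$, $0<\epsilon<1$, and $\rme^{-d}\le\delta\le1/3$. For every $s$, an ancilla-free $s$-coherent protocol completes the CSEU task with $\caO(F_s(\epsilon))$ queries, where $F_s$ is given in Eq.~\eqref{eq:F}. In particular, for $s=1$ the protocol is nonadaptive, uses no quantum memory, and makes
\begin{equation}\label{eq:s1}
\caO\bigg(\frac{dL}{\epsilon^2}+\frac{d\sqrt{BL}}\epsilon\bigg)
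\end{equation}
queries.
\end{theorem}

Appendix~\ref{app:upper} proves this together with a refinement for input states of low purity. Equation~\eqref{eq:s1} is already at least as good as Eq.~\eqref{eq:LYZZ} for any value of $s$.

Haar-random bases are needed only for the higher moments. The linear scaling in $d$ survives, up to an additive term $d\log d$, with the same Clifford operations as in the single-copy protocol of Ref.~\cite{LYZZ}.

\begin{prop}\label{prop:cliff}
Let $d=2^n$, $0<\epsilon<1$, and $0<\delta\le1/3$. A nonadaptive ancilla-free protocol with $s=1$, stabilizer input states, and random Clifford measurements completes the CSEU task with
$\caO\big(d\log d+d(\epsilon^{-2}+\sqrt B\epsilon^{-1})\log(M/\delta)\big)$ queries.
\end{prop}

\section{Lower bound for the query complexity}\label{sec:lower}

No term in Theorem~\ref{thm:upper} can be improved, even with ancillas, adaptivity, and stronger access to $U$.

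\begin{theorem}\label{thm:lower}
There are absolute constants $d_0$ and $\epsilon_0>0$ with the following property. Let $d\ge d_0$, $1\le B\le d$, $M\ge1$, $0<\epsilon\le\epsilon_0$, and $0<\delta\le1/3$. Every $s$-coherent protocol for the CSEU task makes $\Omega(F_s(\epsilon))$ queries. This remains true if each query may be $U$, $U^\dag$, or a controlled version of either.
\end{theorem}

Together the two theorems show exactly when quantum memory helps. For $\epsilon\ge\sqrt{L/d}$ we have $F_1=\Theta(F_\infty)$, so it saves at most a constant factor. For smaller $\epsilon$ the optimum is $\Theta(d^{3/2}\sqrt L/\epsilon)$, and rounds of $\Theta(\sqrt{L/d}/\epsilon)$ queries are necessary and sufficient to reach it.

\subsection{Proof of Theorem~\ref{thm:lower}}

We hide random signs in the columns of a unitary. Part 1 shows that a protocol with few queries learns little about some column. Part 2 shows that accurate prediction requires much information about that column.

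\subsubsection*{Part 1: Information gained from the queries}

Fix an even integer $k$ with $2\le k\le(d-1)/2$ and a number $0<\eta\le1$. Put $T:=\lfloor(d-1)/(2k)\rfloor$, so that $d/8\le Tk\le d/2$. Choose orthonormal vectors $\ket{e_{t,j}}$ and $\ket{f_{t,i}}$, all orthogonal to $\ket0$, for $1\le t\le T$ and $1\le i,j\le k$.

Let $\nu$ be the standard Gaussian distribution conditioned on $[-1,1]$. Let $G=(G^{1},\dots,G^{T})$ consist of independent real $k\times k$ matrices, each drawn with independent entries from $\nu$ and then conditioned on $\|G^t\|\le8\sqrt k$. The law $\mu$ of $G$ is a standard Gaussian conditioned on a convex body. Define
\begin{equation}\label{eq:hard}
K:=\frac1{32\sqrt k}\sum_{t,i,j}G^t_{ij}\big(\ket{f_{t,i}}\bra{e_{t,j}}-\ket{e_{t,j}}\bra{f_{t,i}}\big),\qquad U_G:=\eta K+\sqrt{I+\eta^2K^2}.
\end{equation}
The operator $K$ is anti-Hermitian and $\|K\|\le1/4$, so $U_G$ is unitary. Moreover, $K\ket0=0$, and $K^2$ preserves the span of the vectors $\ket{e_{t,j}}$. Hence
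\begin{equation}\label{eq:entries}
U_G\ket0=\ket0,\qquad\bra{f_{t,i}}U_G\ket{e_{t,j}}=\frac{\eta\,G^t_{ij}}{32\sqrt k}.
\end{equation}

Let $Y$ be the classical output of an $s$-coherent learning algorithm that makes $N$ queries to $U_G$. Let $\mathbf x\in\{\pm1\}^{Tk^2}$ be the array of signs of the entries of $G$.

\begin{lemma}\label{lem:info}
$Tk^2\ln2-H(\mathbf x\mid Y)\le C\big(d+\min\{\eta N,\eta^2sN\}\big)$.
\end{lemma}

The proof is in Appendix~\ref{app:info}. By subadditivity of conditional entropy, one of the $Tk$ columns of $G$ has a sign vector $x\in\{\pm1\}^k$ that satisfies
\begin{equation}\label{eq:column}
\Delta:=k\ln2-H(x\mid Y)\le C\bigg(1+\frac{\min\{\eta N,\eta^2sN\}}d\bigg).
\end{equation}
Fix the index $(t,j)$ of such a column. Write $g_i:=G^t_{ij}$, $\ket e:=\ket{e_{t,j}}$, and $\ket{f_i}:=\ket{f_{t,i}}$.

\subsubsection*{Part 2: Information needed for prediction}

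Let $r\in\{1,2\}$. A \emph{question of order $r$} is a partition $\pi$ of $\{1,\dots,k\}$ into cells of size $r$, together with a sign $w_J=\pm1$ for each cell $J$. For $r=1$, it specifies the input state $(\ket0+\ket e)/\sqrt2$ and the observable
\begin{equation}
O=\frac1{\sqrt{2k}}\sum_iw_{\{i\}}\big(\ket0\bra{f_i}+\ket{f_i}\bra0\big)\in\obs(1).
\end{equation}
For $r=2$, it specifies the input state $\ket e$ and the observable
\begin{equation}
O=\sum_{J=\{i,i'\}\in\pi}w_J\big(\ket{f_i}\bra{f_{i'}}+\ket{f_{i'}}\bra{f_i}\big)\in\obs(k).
\end{equation}
Write $g_J:=\prod_{i\in J}g_i$. By Eq.~\eqref{eq:entries}, the correct answer to the question is $a_rV$, where
\begin{equation}\label{eq:value}
V:=\frac rk\sum_{J\in\pi}w_Jg_J,\qquad a_1:=\frac\eta{32\sqrt2},\qquad a_2:=\frac{\eta^2}{1024}.
\end{equation}
Suppose one question in a list has signs with correlation $\beta$ with the signs of the $g_J$, and the other questions are random. An accurate predictor can then locate the correlated question. Appendix~\ref{app:decode} turns this observation into the following bound.

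\begin{lemma}\label{lem:decode}
Suppose the protocol completes the CSEU task with $\delta\le1/3$ and $L=\ln(M/\delta)$. Let $0<\beta\le1/10$ satisfy $k\beta^2\ge2^{15}L$ and $\epsilon\le a_r\beta/32$. If $r=2$, assume also that $k\le B$. Then
\begin{equation}\label{eq:decode}
100\Delta+101\ge\begin{cases}L/(16\beta^2),&r=1,\\ \sqrt{kL}/(16\beta),&r=2.\end{cases}
\end{equation}
\end{lemma}

Since $L\ge\ln3>1$ and $k\beta^2\ge1$, both right-hand sides are at least $1/(16\beta^2)$. Hence there is an absolute constant $\beta_0\le1/10$ such that, for $\beta\le\beta_0$, the additive constants in Eqs.~\eqref{eq:column} and \eqref{eq:decode} can be absorbed. Under the hypotheses of Lemma~\ref{lem:decode}, this gives
\begin{equation}\label{eq:master}
\min\{\eta N,\eta^2sN\}\ge\begin{cases}c\,dL/\beta^2,&r=1,\\ c\,d\sqrt{kL}/\beta,&r=2.\end{cases}
\end{equation}

\subsubsection*{Part 3: Choice of parameters}

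Set $\epsilon_0:=2^{-15}\beta_0$, $c_0:=2^{-17}\beta_0^2$, and $d_0:=3/c_0$. We may assume that $\ln(M/\delta)\le c_0d$. Otherwise, increase $\delta$ (at most to $1/3$) and then decrease $M$ until $\ln(M/\delta)\in[c_0d/2,c_0d]$. This makes the task easier and changes $F_s$ by at most a constant factor. Thus $L=\ln(M/\delta)\le c_0d$.

First take $r=1$, and let $k$ be the largest even integer not exceeding $(d-1)/2$, so that $k\ge d/4$. Put
\[
\beta:=\max\big\{2^{11}\epsilon,\sqrt{2^{17}L/d}\big\}\le\beta_0,\qquad\eta:=2^{11}\epsilon/\beta\le1.
\]
The hypotheses of Lemma~\ref{lem:decode} hold, and Eq.~\eqref{eq:master} yields
\begin{equation}\label{eq:two}
N\ge\frac{c\,dL}{\eta\beta^2}=\Omega\bigg(\min\bigg\{\frac{dL}{\epsilon^2},\frac{d^{3/2}\sqrt L}\epsilon\bigg\}\bigg),\qquad N\ge\frac{c\,dL}{s\eta^2\beta^2}=\Omega\bigg(\frac{dL}{s\epsilon^2}\bigg).
\end{equation}

It remains to show that $N=\Omega(d\sqrt{BL}/\epsilon)$. Now put $\eta:=1$ and $\beta:=2^{15}\epsilon\le\beta_0$. If $B\le2^{17}L/\beta^2$, then $B=\caO(\min\{L/\epsilon^2,d\})$, and the claim follows from the first bound in Eq.~\eqref{eq:two}. Otherwise, take $r=2$ and let $k$ be the largest even integer not exceeding $(B-1)/2$. Then $B/4\le k\le(d-1)/2$, and the hypotheses of Lemma~\ref{lem:decode} hold again. Equation~\eqref{eq:master} gives $N\ge c\,d\sqrt{kL}/\beta=\Omega(d\sqrt{BL}/\epsilon)$. This proves Theorem~\ref{thm:lower}.

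\section{Comparison with previous works}\label{sec:compare}

\subsection{Protocols and lower bounds for CSEU}

The best earlier protocol without quantum memory that we know of is that of Ref.~\cite{LYZZ}. Theorem~\ref{thm:upper} reduces its term $d^2\sqrt B\log(M/\delta)/\epsilon$ by a factor of at least $d\sqrt L$. The idea of multiplying independent estimates, which we use in Eq.~\eqref{eq:est}, comes from Refs.~\cite{GPS,LYZZ}. There the factors estimate a density operator or a Choi operator, whereas ours estimate $U$.

The closest work for unrestricted protocols is Ref.~\cite{HLSZY}. For $s=\infty$ and constant $M$ and $\delta$, our upper bound coincides with their Theorem~2.3. If $B$ is also constant, our lower bound coincides with their Theorem~2.4. The new statements are the upper bound for small $s$, the optimal dependence on $M$ and $\delta$, and the lower bounds in $B$ and $s$. For long lists the gain is polynomial in $d$. For example, when $\ln(M/\delta)=\sqrt d$ and $\epsilon\le d^{-1/2}$, both Eq.~\eqref{eq:He} and full tomography cost order $d^2/\epsilon$, while the optimum is $\Theta(d^{7/4}/\epsilon)$.

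Reference~\cite{HLSZY} also uses covariant unitary-valued estimates, as our second procedure does. Their protocol is nonadaptive at every precision. Ours uses feedback when $s>1$ and the precision is high, but acts on only one system.

\subsection{Classical shadows of pure states}

Grier, Pashayan, and Schaeffer \cite{GPS} derived a lower bound for state shadows from the Boolean Hidden Matching problem \cite{GKKRW}. Svetlichnyy \cite{Svet} proved the sharp bound $\Omega(\sqrt{BL}/\epsilon+L/\epsilon^2)$ for pure states, which matches an upper bound attributed there to Pelecanos \emph{et al.} Lemma~\ref{lem:decode} follows this line. Its Fourier calculation is a noisy form of the one in Ref.~\cite{GKKRW}, and hiding one question in a list is also the approach of Ref.~\cite{Svet}.

For unitary channels one must also bound the information obtainable by adaptive coherent queries, without losing a logarithm. Lemma~\ref{lem:info} does this by combining the polynomial method \cite{BBCMW} with a moment inequality of Carbery and Wright \cite{CW}. This inequality replaces the dimension counting of Ref.~\cite{HLSZY}, and it does not depend on the number of hidden parameters.

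\subsection{Process tomography of unitary channels}

Superpositions of $\ket0$ and $\ket j$ were used to fix the phases of the columns of $U$ by Baldwin, Kalev, and Deutsch \cite{BKD}. Lemma~\ref{lem:single} shows that such probes are useful far below the cost of tomography. The refinement by powers and roots in Lemma~\ref{lem:tomo} is due to Ref.~\cite{HKOT}. Bounding information by Fisher information under a Gaussian or truncated Gaussian prior, as in the second half of Appendix~\ref{app:info}, appears in the tomography lower bounds of Refs.~\cite{CO,ZWYZ}.

\section{Application in learning Pauli transfer matrices}\label{sec:app}

Let $d=2^n$. The Pauli transfer matrix of $\caU$ has entries $d^{-1}\Tr(P\,\caU(Q))$, indexed by Pauli operators $P$ and $Q$. Entries with $P=I$ or $Q=I$ are known in advance. Every other entry equals $\Tr(P\,\caU(\rho_Q))$, where $\rho_Q=(I+Q)/d$ has purity $2/d$. Theorem~\ref{thm:purity} in Appendix~\ref{app:upper}, with $B=d$, $\scP=2/d$, $M=d^4$, and $\delta=1/3$, gives the following.

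\begin{cor}
Let $n\ge4$ and $0<\epsilon<1$. An ancilla-free $s$-coherent protocol estimates all entries of the Pauli transfer matrix within error $\epsilon$, with probability at least $2/3$, using
$\caO\big(d\sqrt n/\epsilon+dn+n/(s\epsilon^2)\big)$ queries.
\end{cor}

Thus $\tilde\caO(d/\epsilon)$ queries suffice at every precision, and no quantum memory is needed when $\epsilon\ge1/d$. Theorem~3.2 of Ref.~\cite{HLSZY} reaches this rate for $\epsilon\le d^{-3/2}$ and proves the lower bound $\tilde\Omega(d/\epsilon)$ for $\epsilon<c/d$. The corollary matches that lower bound on its whole range. At low precision, the $\caO(n/\epsilon^4)$ protocol of Ref.~\cite{Caro}, which uses quantum memory, remains better.

\section{Conclusion}\label{sec:concl}

We have determined the query complexity of CSEU up to a constant factor, for every bound on the number of queries in a round. Unless the target error is below $\sqrt{L/d}$, nonadaptive single-query experiments without ancillas are optimal. At higher precision, sequential queries on the same system attain the optimum.

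Two questions remain. Our analysis of the optimal dependence on $M$ uses Haar-random operations, and we do not know whether shallow circuits can achieve it. We also do not know the exact complexity of protocols that are both nonadaptive and ancilla-free when $\epsilon<\sqrt{L/d}$. For full tomography, this combination of restrictions has a polynomial cost \cite{ZWYZ}.

\appendix

\section{Auxiliary results}\label{app:aux}

Besides Hoeffding's inequality and basic properties of entropy, we use the following known results.

\begin{fact}[Bernstein's inequality {\cite[Sec.~2.8]{Ver}}, moment form]\label{f:bern}
Let $\xi_i$ be independent centered complex random variables with $\E|\xi_i|^q\le4^qq!$ for all integers $q\ge1$. For real coefficients $b_i$ and $p\ge1$,
\[
\Big\|\sum_ib_i\xi_i\Big\|_{L^{2p}}\le C\Big(\sqrt{p\textstyle\sum_ib_i^2}+p\max_i|b_i|\Big).
\]
\end{fact}

\begin{fact}[Nets {\cite[Secs.~4.2 and 4.4]{Ver}}]\label{f:net}
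The unit sphere of $\mathbb R^k$ has a $1/4$-net with at most $9^k$ points, so that of $\mathbb C^d$ has one with at most $9^{2d}$ points. The operator norm of a real or complex square matrix $Z$ is at most $2\max|\bra aZ\ket b|$, where $a$ and $b$ range over the corresponding net.
\end{fact}

\begin{fact}[Concentration on the unitary group \cite{MM}]\label{f:haar}
Let $f$ be a real function on the $d\times d$ unitaries that is $\lambda$-Lipschitz in the Frobenius norm. For Haar-random $R$ we have $\Pr\{|f(R)-\E f|\ge u\}\le2\exp(-cdu^2/\lambda^2)$. Consequently $\|f(R)-\E f\|_{L^{2p}}\le C\lambda\sqrt{p/d}$ for $p\ge1$, also when $f$ is complex.
\end{fact}

\begin{fact}[Carbery--Wright {\cite[Theorem~7]{CW}}]\label{f:CW}
There is an absolute constant $C$ with the following property. For every log-concave probability measure $\mu$ on a Euclidean space of any dimension and every polynomial $h$ of degree at most $D$, we have $(\E_\mu|h|^2)^{1/2}\le C^D\,\E_\mu|h|$.
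\end{fact}

\begin{fact}[Logarithmic Sobolev inequality \cite{BL}]\label{f:LSI}
Let $\mu$ be a standard Gaussian measure conditioned on a convex body. For smooth $h\ge0$,
\[
\E_\mu[h\ln h]-\E_\mu[h]\ln\E_\mu[h]\le\tfrac12\,\E_\mu\big[|\nabla h|^2/h\big],
\]
where the ratio is taken to be zero when $h=0$.
\end{fact}

\begin{fact}[Hypercontractivity {\cite[Chap.~9]{OD}}]\label{f:hyper}
Let $h$ be a real function on $\{\pm1\}^k$ with the uniform measure, and let $\hat h(S):=\E[h(x)\prod_{i\in S}x_i]$. For $0\le\theta\le1$, we have $\sum_S\theta^{|S|}\hat h(S)^2\le\|h\|_{L^{1+\theta}}^2$.
\end{fact}

\begin{lemma}\label{lem:net}
Let $Z$ be a random $d\times d$ matrix and let $p\ge d$. If $\|\bra aZ\ket b\|_{L^{2p}}\le\tau$ for all unit vectors $a,b$, then $\Pr\{\|Z\|>450\tau\}\le\rme^{-2p}$.
\end{lemma}
\begin{proof}
By Fact~\ref{f:net}, $\E\|Z\|^{2p}\le2^{2p}9^{4d}\tau^{2p}\le(162\tau)^{2p}$. Apply Markov's inequality and note that $162\rme<450$.
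\end{proof}

\section{Proof of Lemma~\ref{lem:single}}\label{app:single}

When a pure state $\chi$ is measured in a Haar-random basis, the observed vector $\ket\phi$ has density $d|\langle\chi|\phi\rangle|^2$ with respect to the Haar measure. For a unit vector $a$ and an integer $q\ge1$, H\"older's inequality gives
\begin{equation}\label{eq:mom}
\E|\langle a|\phi\rangle|^{2q}\le d\,\E_{\rm Haar}|\langle a|\phi\rangle|^{2q+2}=\frac{(q+1)!}{(d+1)\cdots(d+q)}\le\frac{(q+1)!}{(d+1)^q}.
\end{equation}
By the Cauchy--Schwarz inequality, $\E|(d+1)\langle a|\phi\rangle\langle\phi|b\rangle|^q\le(q+1)!\le2^qq!$ for unit vectors $a,b$. Centering costs at most a factor $2^q$. Therefore the snapshot $S=(d+1)\phi-I$ satisfies
\begin{equation}\label{eq:subexp}
\E|\bra a(S-\chi)\ket b|^q\le4^qq!\,.
\end{equation}

\emph{The reference vector.} Let $\ket u:=U\ket0$, let $\bar S$ be the average in Step~1, and put $p':=\max\{p,d\}$. If $m_0\ge p'$, Fact~\ref{f:bern} gives $\|\bra a(\bar S-u)\ket b\|_{L^{2p'}}\le C\sqrt{p'/m_0}$. By Lemma~\ref{lem:net}, some $m_0=\caO(p')$ ensures that $\|\bar S-u\|\le1/4$, except with probability $\rme^{-2p'}\le\rme^{-2p}$. On this event,
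\begin{equation}\label{eq:overlap}
|\alpha|^2=|\langle u|v\rangle|^2\ge\bra v\bar S\ket v-\tfrac14\ge\bra u\bar S\ket u-\tfrac14\ge\tfrac12.
\end{equation}

\emph{The noise.} Condition on $\omega:=v$, and fix a matrix $A$ with columns $A_0,\dots,A_{d-1}$. By Eqs.~\eqref{eq:X} and \eqref{eq:mean}, $\Tr[A^\dag(\hat X-\alpha U)]=\sum_ib_i\xi_i$, with one term for each snapshot in Step~2. Each $\xi_i$ is a phase times a variable of the form in Eq.~\eqref{eq:subexp}, and the $\xi_i$ are independent and centered. The coefficient $\|A_0\|/m$ occurs $m$ times. For each $j\ge1$, the coefficient $\|A_j\|/(2m)$ occurs $4m$ times. Hence $\sum_ib_i^2=\|A\|_2^2/m$ and $\max_ib_i\le\|A\|_2/m$. For $m\ge p$, Fact~\ref{f:bern} gives
\[
\big\|\Tr[A^\dag(\hat X-\alpha U)]\big\|_{L^{2p}}\le C\sqrt{p/m}\,\|A\|_2 ,
\]
where we may assume $C\ge1$. The choice $m:=\lceil C^2/\sigma^2\rceil\ge p$ proves Eq.~\eqref{eq:sketch}. Since $1\le p\le\sigma^{-2}$, the query number is at most $m_0+4dm=\caO(d/\sigma^2)$. \qed

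\section{Proofs of Lemmas~\ref{lem:tomo} and \ref{lem:twirl}}\label{app:tomo}

\begin{proof}[Proof of Lemma~\ref{lem:tomo}]
We follow the bootstrapping scheme of Ref.~\cite{HKOT}, with Lemma~\ref{lem:single} as the base routine.

\emph{Base routine.} Let $W$ be an unknown unitary, $0<\theta\le1$, and $p\ge d$. Apply Lemma~\ref{lem:single} with $\sigma\sqrt p=\theta/1800$. This takes $\caO(dp/\theta^2)$ rounds, each with one use of $W$. By Lemma~\ref{lem:net}, except with probability $2\rme^{-2p}$ we have $\|\hat X-\alpha W\|\le\theta/4$ with $|\alpha|\ge1/2$. Then $\hat X/|\alpha|$ is within $\theta/2$ of a phase times $W$. Its singular values are therefore within $\theta/2$ of $1$, so it is also within $\theta/2$ of the unitary factor $\hat W$ in the polar decomposition of $\hat X$. Hence $\dist(\hat W,W)\le\theta$.

\emph{Refinement.} Let $t\ge1$ be an integer and $\theta\le1/40$. Suppose we know a unitary $V$ with $\dist(V,U)\le1/(10t)$. Let $W$ be a phase times $V^\dag U$ with $\|W-I\|\le1/(10t)$. Then $\|W^t-I\|\le1/10$. Apply the base routine to $W^t$, at $t$ queries per round, and suppose that it succeeds. Multiply its output by the phase that brings it closest to $I$, and call the result $\hat R$. Then $\|\hat R-I\|\le1/8$, and $\|\hat R-R\|\le\theta$ for some $R=\rme^{\rmi\gamma}W^t$ with $|\gamma|\le\pi$.

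It follows that $\|R-I\|\le3/20$ and $|\rme^{\rmi\gamma}-1|=\|R-W^t\|\le1/4$. So $|\gamma|\le\pi/8$, while the eigenphases of $W$ are at most $\pi/(20t)$ in absolute value. The principal root of $R$ is therefore $R^{1/t}=\rme^{\rmi\gamma/t}W$. Both $R$ and $\hat R$ are within $1/2$ of $I$, and $|\binom{1/t}j|\le1/(tj)$ for $j\ge1$. The binomial series gives
\[
\|\hat R^{1/t}-R^{1/t}\|\le\sum_{j\ge1}\frac1{tj}\,j\,2^{-(j-1)}\|\hat R-R\|\le\frac{2\theta}t .
\]
Thus the new estimate $V\hat R^{1/t}$ has distance at most $2\theta/t$ from $U$.

\emph{Schedule.} Let $2^J$ be the largest power of two not exceeding $\min\{s,1/\eta\}$. For $0\le j\le J$, stage $j$ uses $t=2^j$ and $p_j=d+1+J-j$. It uses $\theta_j=1/40$ if $j<J$, and $\theta_J=2^J\eta/40$. Stage $0$ applies the base routine to $U$, and the later stages are refinements. If all stages up to $j$ succeed, the distance after stage $j$ is at most $2\theta_j/2^j$. For $j<J$ this equals $1/(10\cdot2^{j+1})$, as the next stage requires. For $j=J$ it is less than $\eta$.

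The failure probability is at most $\sum_j2\rme^{-2p_j}\le\rme^{-2d}$. The query number is
\[
\caO\bigg(\sum_{j<J}2^jdp_j+\frac{d^2}{2^J\eta^2}\bigg)=\caO\bigg(2^Jd^2+\frac{d^2}{2^J\eta^2}\bigg)=\caO\bigg(\frac{d^2}\eta+\frac{d^2}{s\eta^2}\bigg).
\]
If $s=1$, only stage $0$ occurs, so the protocol is nonadaptive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twirl}]
For each value of $R_2$, the unitary $U'=R_1UR_2$ is Haar distributed. Hence $U'$ is independent of $R_2$, and so is $\omega:=U'^\dag\hat U'$. Direct multiplication gives $\hat X=UR_2\,\omega R_2^\dag$.

Let $\eta\le1/2$. Except with probability $\rme^{-2d}\le\rme^{-2p}$, we have $\|\omega-\rme^{\rmi\varphi}I\|\le\eta$ for some $\varphi$. Condition on such an $\omega$, and put $\alpha:=\Tr(\omega)/d$. Then $1/2\le|\alpha|\le1$, and $\omega_0:=\omega-\alpha I$ is traceless with $\|\omega_0\|\le2\eta$. As a function of the Haar-random unitary $R_2$,
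\[
\Tr[A^\dag(\hat X-\alpha U)]=\Tr(A^\dag UR_2\,\omega_0R_2^\dag)
\]
has mean zero and is $4\eta\|A\|_2$-Lipschitz. By Fact~\ref{f:haar}, its $L^{2p}$ norm is at most $C\eta\sqrt{p/d}\,\|A\|_2$, where we may assume $C\ge2$. Take $\eta:=\sigma\sqrt d/C\le1/2$. The query number then follows from Lemma~\ref{lem:tomo}.
\end{proof}

\section{Proof of Proposition~\ref{prop:pred}}\label{app:pred}

Write $\hat X_i=\alpha_iU+Z_i$, $\kappa:=\alpha_1\bar\alpha_2$, and $f:=\Tr(O\,\caU(\rho))$. The error in the numerator of Eq.~\eqref{eq:est} is
\begin{equation}\label{eq:expand}
\xi:=\Tr(O\hat X_1\rho\hat X_2^\dag)-\kappa f=\bar\alpha_2\Tr(OZ_1\rho U^\dag)+\alpha_1\Tr(OU\rho Z_2^\dag)+\Tr(OZ_1\rho Z_2^\dag).
\end{equation}
Since $\|OU\rho\|_2\le\sqrt\scP$, Eq.~\eqref{eq:sketch} bounds the $L^{2p}$ norm of each of the first two terms on the right by $\sigma\sqrt{p\scP}$.

For the third term, we first bound $\|OZ_1\rho\|_2$. Let $\Gamma$ be an independent matrix of independent standard complex Gaussian entries. Evaluate the $2p$th absolute moment of $\Tr(\Gamma^\dag OZ_1\rho)=\Tr[(O\Gamma\rho)^\dag Z_1]$ in two ways, by averaging first over $\Gamma$ or first over $Z_1$. This gives
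\begin{equation}\label{eq:gauss}
p!\;\E\|OZ_1\rho\|_2^{2p}\le(\sigma^2p)^p\,\E Q^p,\qquad Q:=\|O\Gamma\rho\|_2^2 .
\end{equation}
Diagonalizing $O$ and $\rho$ shows that $Q=\sum_i\lambda_iE_i$, where the $E_i$ are independent exponential variables of mean one, $0\le\lambda_i\le\scP$, and $\sum_i\lambda_i\le B\scP$. Integration by parts gives $\E[E_iQ^j]=\E Q^j+j\lambda_i\E[E_iQ^{j-1}]$. Multiplying by $\lambda_i$ and summing, we get $\E Q^{j+1}\le\scP(B+j)\E Q^j$. Hence $\E Q^p\le[\scP(B+p)]^p$. With $p!\ge(p/\rme)^p$, Eq.~\eqref{eq:gauss} becomes
\[
\E\|OZ_1\rho\|_2^{2p}\le[\rme\,\sigma^2\scP(B+p)]^p .
\]
Now condition on $Z_1$ and apply Eq.~\eqref{eq:sketch} to $Z_2$ with $A=OZ_1\rho$. The third term in Eq.~\eqref{eq:expand} has $L^{2p}$ norm at most $\sigma^2\sqrt{\rme p\scP(B+p)}$. Since $\sigma^2p\le\sigma\sqrt p$, we conclude that
\begin{equation}\label{eq:num}
\|\xi\|_{L^{2p}}\le4\sigma\sqrt{p\scP}+2\sigma^2\sqrt{pB\scP}\le\epsilon/60 .
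\end{equation}

The error $\xi':=d^{-1}\Tr(\hat X_1\hat X_2^\dag)-\kappa$ in the denominator is the special case $O=I$, $\rho=I/d$. The first inequality in Eq.~\eqref{eq:num}, with $(B,\scP)$ replaced by $(d,1/d)$, gives
\[
\|\xi'\|_{L^{2p}}\le4\sigma\sqrt{p/d}+2\sigma^2\sqrt p\le\frac\epsilon{60\sqrt{B\scP}},
\]
where the last step uses $B\le d$ and Eq.~\eqref{eq:cond}. By Markov's inequality, except with probability $2\rme^{-2p}$ we have $|\xi|\le\epsilon/20$ and $|\xi'|\le\epsilon/(20\sqrt{B\scP})\le1/20$. Also $|\kappa|\ge1/4$ and $|f|\le\sqrt{B\scP}$. Therefore
\[
|\hat E(O,\rho)-f|\le\frac{|\xi-f\xi'|}{|\kappa+\xi'|}\le\frac{\epsilon/10}{1/5}<\epsilon,
\]
as claimed. \qed

\section{Proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:cliff}}\label{app:upper}

We first prove a version of the upper bound that accounts for the purity of the inputs.

\begin{theorem}\label{thm:purity}
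Suppose $0<\epsilon<1$, $\delta\le1/3$, and $\ln(M/\delta)\le d$. If all input states satisfy $\Tr(\rho_l^2)\le\scP$, then an ancilla-free $s$-coherent protocol completes the CSEU task with $\caO\big(F_s(\epsilon/\sqrt\scP)+dL\big)$ queries. It is nonadaptive if $s=1$.
\end{theorem}

\begin{proof}
If $\epsilon>\sqrt{B\scP}$, the constant prediction zero succeeds. Otherwise put
\[
p:=\lceil L\rceil,\qquad y:=p\scP/\epsilon^2,\qquad\sigma^{-2}:=10^5\max\{p,\,y,\sqrt{By}\}.
\]
Then $2\le p\le\min\{d,2L\}$ and $\sigma^2p\le1$, and Eq.~\eqref{eq:cond} holds. Produce two sketches independently. Use Lemma~\ref{lem:single} if $s=1$ or $\sigma>d^{-1/2}$, and Lemma~\ref{lem:twirl} otherwise. By Definition~\ref{def:sketch}, Proposition~\ref{prop:pred}, and the union bound, the failure probability is at most $(2+2M)\rme^{-2p}\le4\rme^{-2}M\rme^{-p}\le\delta$.

In either case the query number is $\caO(\Phi(\sigma^{-2}))$, where $\Phi(u):=\min\{du,d^{3/2}\sqrt u\}+du/s$. Since $\Phi(u)\le2du$,
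\[
\Phi(\sigma^{-2})=\caO\big(dp+\Phi(y)+d\sqrt{By}\big)=\caO\big(dL+F_s(\epsilon/\sqrt\scP)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\ln(M/\delta)\le d$, apply Theorem~\ref{thm:purity} with $\scP=1$. The term $dL$ is at most the middle term of $F_s(\epsilon)$.

If $\ln(M/\delta)>d$, then $L=d$ and $F_s(\epsilon)\ge d^2/\epsilon+d^2/(s\epsilon^2)$. Apply Lemma~\ref{lem:tomo} with $\eta=\epsilon/3$, and predict $\Tr(O_l\hat U\rho_l\hat U^\dag)$. With probability at least $1-\rme^{-2d}\ge1-\delta$, every error is at most $2\eta<\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cliff}]
Use the first procedure with random Clifford bases. Its inputs are stabilizer states. The Clifford group is a 3-design \cite{Zhu,Webb}, so the snapshots remain unbiased, and Eqs.~\eqref{eq:mom} and \eqref{eq:subexp} hold for $q=2$.

A snapshot $S$ of the state $u$ satisfies $\|S-u\|\le d+1$ and $\E S^2=(d-1)(I+u)+I\le2dI$. The matrix Bernstein inequality \cite{Tropp} then gives $\Pr\{\|\bar S-u\|>1/4\}\le2d\exp(-cm_0/d)$. So one execution of Step~1 with $m_0=\caO(d\log(d/\delta))$ yields Eq.~\eqref{eq:overlap}, except with probability $\delta/2$.

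Fix such a vector $v$. Adding the variances of the terms $b_i\xi_i$ in Appendix~\ref{app:single} shows that Steps~2 and 3 give a $(\sigma,1)$-sketch with $\caO(d/\sigma^2)$ queries, for any $\sigma\le1$. Choose $\sigma^{-2}=10^5\max\{\epsilon^{-2},\sqrt B\epsilon^{-1}\}$. By Proposition~\ref{prop:pred} with $p=\scP=1$, a pair of sketches answers a given question with failure probability at most $2\rme^{-2}<1/3$. The median over $\caO(\log(M/\delta))$ independent pairs reduces this to $\delta/(2M)$. A union bound completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}

We may take $Y$ to be the full record of outcomes and random choices, since this only decreases $H(\mathbf x\mid Y)$. We write the proof for discrete outcomes. For continuous outcomes, express each measurement by its density with respect to its trace measure and replace sums by integrals.

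\emph{Comparison with a product measure.} Let $G^t$ have independent entries from $\nu$. Hoeffding's inequality gives $\Pr\{|a^\top G^tb|>4\sqrt k\}\le2\rme^{-8k}$ for real unit vectors $a,b$. By Fact~\ref{f:net}, $\Pr\{\|G^t\|>8\sqrt k\}\le2\cdot81^k\rme^{-8k}\le1/2$. Under $\mu$, each block therefore has density at most $2$ with respect to $\nu^{\otimes k^2}$. Under the product measure the signs are uniform. For any joint law of $(G,Y)$ in which the law of $G$ has a density with respect to $\mu$, data processing gives
\begin{equation}\label{eq:deficit}
Tk^2\ln2-H(\mathbf x\mid Y)\le\E_Y\KL\big(P_{G|Y}\,\|\,\nu^{\otimes Tk^2}\big)\le\E_Y\KL(P_{G|Y}\|\mu)+T\ln2 .
\end{equation}

Below we use the function $u(w):=w+\sqrt{1+w^2}$. It is analytic for $|w|<1$, its Taylor coefficients have modulus at most $1$, and $|u(w)|\le1+2|w|$. We have $U_G=u(\eta K)$ and $U_G^\dag=u(-\eta K)$.

\emph{The bound $C(d+\eta N)$.} Purify the protocol and defer all measurements. The final state $\Psi(G)$ is obtained from a fixed unit vector by fixed isometries and $N$ query operators. Each query operator is a direct sum of copies of $I$, $U_G$, and $U_G^\dag$. This covers controlled queries, adaptive choices of the query type, and early stopping. The outcome $y$ has probability $\|\Pi_y\Psi(G)\|^2$, for a fixed projective measurement $\{\Pi_y\}$.

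Replace $K$ by $zK$ in every query, where $z\in\mathbb C$ and $|z|\le2$. Since $zK$ is normal and $\|zK\|\le1/2$, we have $\|u(\pm\eta zK)\|\le1+\eta$. The resulting vector is analytic in $z$ and has norm at most $\rme^{\eta N}$. Its Taylor expansion is $\sum_jz^j\Psi_j(G)$, where $\Psi_j$ is a homogeneous polynomial of degree $j$ in $G$. Cauchy's estimate gives $\|\Psi_j(G)\|\le\rme^{\eta N}2^{-j}$. Put $D:=\lceil2(\eta N+d)\rceil$ and $\tilde\Psi:=\sum_{j\le D}\Psi_j$. On the support of $\mu$,
\begin{equation}
\|\Psi(G)-\tilde\Psi(G)\|\le\rme^{\eta N}2^{-D}\le\rme^{-d}.
\end{equation}

Let $P$ be the true law of $(G,Y)$. Let $\tilde P$ be the probability law proportional to $\|\Pi_y\tilde\Psi(G)\|^2\mu(\mathrm dG)$. As vector-valued functions in $L^2(\mu)$, the unit vectors $\Psi$ and $\tilde\Psi/\|\tilde\Psi\|$ are within $2\rme^{-d}$ of each other. Hence the total variation distance $\tau$ between $P$ and $\tilde P$ is at most $2\rme^{-d}$.

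Under $\tilde P$, the density $h_y$ of $G$ given $Y=y$, relative to $\mu$, is a nonnegative polynomial of degree at most $2D$ and mean one. The measure $\mu$ is log-concave. Jensen's inequality and Fact~\ref{f:CW} give
\begin{equation}
\KL(\tilde P_{G|y}\|\mu)=\E_\mu[h_y\ln h_y]\le\ln\E_\mu[h_y^2]\le CD .
\end{equation}
By Eq.~\eqref{eq:deficit}, $Tk^2\ln2-H_{\tilde P}(\mathbf x\mid Y)\le C(\eta N+d)$.

To return to $P$, couple the two laws of $(\mathbf x,Y)$ so that they disagree with probability at most $\tau$. Conditioning on whether they agree shows that
\[
H_{\tilde P}(\mathbf x\mid Y)\le\ln2+\tau\,Tk^2\ln2+H_P(\mathbf x\mid Y).
\]
Since $\tau Tk^2\le2d^2\rme^{-d}=\caO(1)$, the first bound follows.

\emph{The bound $C(d+\eta^2sN)$.} Let $a$ index the entries of $G$. For a family of operators $(A_a)$, define $\|(A_a)\|_{\rm c}:=\|\sum_aA_a^\dag A_a\|^{1/2}$. This is a norm, and $\|(RA_aR')\|_{\rm c}\le\|R\|\,\|(A_a)\|_{\rm c}\|R'\|$. Equation~\eqref{eq:hard} gives
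\[
\sum_a(\partial_aK)^\dag\partial_aK=\frac1{1024k}\sum_{t,i,j}\big(\ket{e_{t,j}}\bra{e_{t,j}}+\ket{f_{t,i}}\bra{f_{t,i}}\big)\le\frac I{1024}.
\]
Differentiating the power series of $u$ term by term, we obtain
\[
\|(\partial_au(\pm\eta K))\|_{\rm c}\le\frac1{32}\sum_{j\ge1}j\,\eta^j4^{-(j-1)}\le\frac\eta2 .
\]
The same bound holds for controlled queries.

Consider a round with $q$ queries, for a fixed earlier record, and let $\Psi$ now be its purified output. The product rule and the triangle inequality give $\sum_a\|\partial_a\Psi\|^2\le q^2\eta^2/4$. An outcome probability $p_y=\|\Pi_y\Psi\|^2$ satisfies $|\partial_ap_y|^2\le4p_y\|\Pi_y\partial_a\Psi\|^2$. Therefore
\[
\sum_y|\nabla p_y|^2/p_y\le q^2\eta^2\le sq\eta^2 .
\]
For fixed $G$, the score $\nabla\ln P(Y\mid G)$ is the sum of the conditional scores of the rounds. These have conditional mean zero, so they are orthogonal. It follows that $\sum_y|\nabla P(y\mid G)|^2/P(y\mid G)\le sN\eta^2$.

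Apply Fact~\ref{f:LSI} to each function $G\mapsto P(y\mid G)$ and sum over $y$. This gives $\E_Y\KL(P_{G|Y}\|\mu)=I(G;Y)\le sN\eta^2/2$. Equation~\eqref{eq:deficit} now yields the second bound. \qed

\section{Proof of Lemma~\ref{lem:decode}}\label{app:decode}

In a \emph{null} question, $\pi$ and $w$ are uniform and independent of $(G,Y)$. In a \emph{planted} question, $\pi$ is uniform and $w_J=\xi_J\prod_{i\in J}x_i$, where the $\xi_J$ are fresh independent signs of mean $\beta$. We bound from below and from above the relative entropy between the two laws of $(Y,\pi,w)$, after a truncation.

\emph{Step 1: The answers are separated.} Put $\zeta:=\exp(-k\beta^2/4096)$. The hypotheses give $\zeta\le\rme^{-8L}\le\delta/(1000M)$. Given $g$ and $\pi$, the variable $V$ in Eq.~\eqref{eq:value} is an average of at least $k/2$ independent terms in $[-1,1]$. By Hoeffding's inequality, a deviation of $\beta/32$ from its conditional mean in a given direction has probability at most $\zeta$.

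For a null question the conditional mean is zero. Hence $V\le\beta/32$, except with probability $\zeta$.

For a planted question the conditional mean is $\beta\,(r/k)\sum_J|g_J|$. Under $\nu$ we have $\E|g_i|>0.45$, so $\E|g_J|>1/5$ under $\nu^{\otimes k}$. The actual law of $g$ has density at most $2$ with respect to $\nu^{\otimes k}$ (Appendix~\ref{app:info}). By Hoeffding's inequality, $(r/k)\sum_J|g_J|\ge1/8$, except with probability $2\rme^{-k/200}\le2\zeta$. Hence $V\ge3\beta/32$, except with probability $3\zeta$.

\emph{Step 2: The predictor gives a test.} Given $Y$ and a question, insert the question at a uniformly random position in a list whose other $M-1$ entries are independent null questions. Run the prediction algorithm. Accept if the inserted question is the only one whose estimate exceeds $a_r\beta/16$.

Conditioned on $G$, the list is independent of $Y$, so the guarantee of the CSEU task applies. Recall that $\epsilon\le a_r\beta/32$. By Step~1, a planted question is accepted with probability at least $1-\delta-(M+2)\zeta\ge0.66$. If the question is null, some estimate exceeds the threshold with probability at most $\delta+M\zeta$. In that case the insertion position is independent of the list and of the predictor's output. A null question is therefore accepted with probability at most $(\delta+M\zeta)/M\le1.01\rme^{-L}$.

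\emph{Step 3: Truncation.} Let $h_y(x):=2^k\Pr(x\mid Y=y)$, so that $\E\ln h_Y(x)=\Delta$. Since $-h\ln h\le1$, the negative part of $\ln h_Y(x)$ has mean at most $1$. By Markov's inequality, the event $\ln h_Y(x)>100(\Delta+1)$ has probability at most $0.01$. Whenever it occurs, replace $x$ by a fresh uniform string before generating the planted question.

This leaves the law of $Y$ unchanged. Every new conditional density of $x$ is at most $\rme^{100(\Delta+1)}+1\le\rme^b$, where $b:=100\Delta+101$. Let $P_1$ be the resulting planted law of $(Y,\pi,w)$, and let $P_0$ be the null law. The test accepts with probability at least $0.65$ under $P_1$, and at most $1.01\rme^{-L}<0.34$ under $P_0$. Apply data processing, Pinsker's inequality, and the binary bound $\KL(a\|a')\ge a\ln(1/a')-\ln2$. This gives
\begin{equation}\label{eq:KLlow}
\KL(P_1\|P_0)\ge\max\{0.19,\ 0.65L-0.71\}\ge L/8 .
\end{equation}

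\emph{Step 4: Fourier analysis.} Fix $y$, and let $h$ be the new conditional density of $x$. Thus $0\le h\le\rme^b$, and $h$ has mean one under the uniform measure. Put $W_j:=\sum_{|S|=j}\hat h(S)^2$. By Fact~\ref{f:hyper},
\begin{equation}\label{eq:hyp}
\sum_j\theta^jW_j\le\big(\E h^{1+\theta}\big)^{2/(1+\theta)}\le\rme^{2b\theta},\qquad0\le\theta\le1 .
\end{equation}
Given $\pi$, the product of the $w_J$ over $j$ cells with union $S$ has mean $\beta^j\hat h(S)$. A fixed set of size $rj$ is a union of cells with probability $\binom{k/r}j\big/\binom k{rj}$. By Parseval's identity, the second moment of the likelihood ratio given $Y=y$ is
\begin{equation}
\Lambda_y:=\E_{P_0}\Big[\Big(\frac{\mathrm dP_1}{\mathrm dP_0}\Big)^2\,\Big|\,Y=y\Big]=\sum_{j=0}^{k/r}\beta^{2j}\,\frac{\binom{k/r}j}{\binom k{rj}}\,W_{rj}.
\end{equation}
Jensen's inequality gives $\KL(P_1\|P_0)\le\sup_y\ln\Lambda_y$.

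For $r=1$, Eq.~\eqref{eq:hyp} with $\theta=\beta^2$ gives $\ln\Lambda_y\le2b\beta^2$. With Eq.~\eqref{eq:KLlow}, this proves that $b\ge L/(16\beta^2)$.

For $r=2$, we have
\[
\frac{\binom{k/2}j}{\binom k{2j}}=\prod_{i=0}^{j-1}\frac{2j-1-2i}{k-1-2i}\le\Big(\frac{2j}k\Big)^j\le1 .
\]
If $1\le j\le b$, Eq.~\eqref{eq:hyp} with $\theta=j/b$ gives $W_{2j}\le(\rme b/j)^{2j}$. If $j>b$, then $W_{2j}\le\E h^2\le\rme^b\le\rme^j$. Using $j^j\ge j!$ and $\beta\le1/10$, we obtain
\[
\Lambda_y\le1+\sum_{j\ge1}\Big(\frac{2\rme^2\beta^2b^2}{kj}\Big)^j+\sum_{j\ge1}(\rme\beta^2)^j\le\exp\Big(\frac{15\beta^2b^2}k\Big)+0.03 .
\]
With Eq.~\eqref{eq:KLlow}, this gives $L/8\le15\beta^2b^2/k+0.03$. Since $0.03\le L/16$, we conclude that $b\ge\sqrt{kL}/(16\beta)$. \qed

\end{document}
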